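# Contaminated Matroid Bandits: Minimax Regret and Critical Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

We study matroid bandits with rewards in $[0,1]$ under the contamination model stated by Tao, Cheng, Dressler, Cai and Yu. An adversary who sees the learner's actions may alter at most $\epsilon t$ rewards of each arm in the first $t$ rounds, for every $t$. For known $\epsilon$ and horizon $T$, we characterize the minimax regret of every loopless matroid on $N$ arms. Our bounds match up to universal constants when $\epsilon\ge 2\log(2NT)/\sqrt T$, and up to $O(\sqrt{\log(2NT)})$ otherwise. On uniformly dense matroids of rank $K\le N/2$, the rate is
$$\min\Big\{KT,\ \sqrt{NKT}+K\epsilon T+\frac{N\epsilon T}{\log(e+N\epsilon^2T/K)}\Big\}.$$
The last term rules out the upper bounds previously stated for this model. We also find the critical exponent of the phase transition. For independent Bernoulli arms with means in $[1/4,3/4]$ and a unique optimal basis, the best coefficient of $\log T$ among consistent policies diverges as $(\Delta_{\min}-2\epsilon)^{-(\chi+1)}$. Here $\Delta_{\min}$ is the smallest gap, and $\chi$ is the least number of independent sets covering the arms with that gap.

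*Keywords:* Multi-Armed Bandits, Matroids, Robustness, Lower Bounds.

## 1. Introduction

Many selection problems, such as choosing a spanning tree of a network, ask for a maximum-weight basis of a matroid. When the weights must be learned from noisy observations of the chosen items, the problem becomes a *matroid bandit* [2]. Tao et al. [1] ask how much regret is unavoidable if an $\epsilon$ fraction of the feedback is corrupted. For $N$ arms, rank $K$ and horizon $T$, their answer is $\sqrt{(N-K)KT}+K\epsilon T$, up to logarithmic factors.

Their constraint [1, Eq. (7)] measures an arm's corruptions against the number of *elapsed rounds*. It describes an attacker whose capacity accumulates with time, for example one who can forge measurements on each network link at a fixed rate. Such an attacker can control every observation of a rarely used link. To learn about an arm near round $t$, the learner must play it for a number of rounds proportional to $t$.

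Exploration therefore consumes *logarithmic* time. Only $\log T$ units are available, and the matroid determines which arms can share them. We show that this scheduling constraint governs both the minimax regret and the phase transition.

**Prior Arts.** Uncontaminated matroid bandits were analyzed in [2, 3], and corrupted combinatorial bandits in [9]. Niss and Tewari [4] treat $K=1$ with corruptions measured against the number of *pulls* of an arm. The upper-bound proofs in [1] implicitly use this more restrictive constraint (see Remark 2).

A constraint on every prefix of time also appears in [5]. Bogunovic et al. [6] handle it by relaxing it to a total budget. For a total budget $C$ available from the start and $K=1$, Wang et al. [7] prove that the cost is $\Theta(NC)$. Di and Gu [8] recently studied total budgets in adversarial linear bandits. Lower bounds for total budgets do not transfer to our adversary, who cannot spend in advance.

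The closest earlier idea comes from searching with linearly bounded lies [10]. In that model, Borgstrom and Kosaraju [11] showed that an accumulating budget makes sorting exponentially expensive.

We use the cyclic ordering theorem of van den Heuvel and Thomassé [12], Fujishige's minimum-norm base [15], and the correlation gap inequality of [18]. Our phase-by-phase induction follows the inverse-gap-weighting analysis of [13]. Our instance-dependent lower bound builds on the change of measure of [14].

**Our Contributions.** Rewards lie in $[0,1]$, and the learner knows $\epsilon$ and $T$.

- We bound the minimax regret of every loopless matroid from both sides by an explicit function of its minimum-norm base (Theorems 1 and 3). The bounds match up to universal constants for $\epsilon\ge2\log(2NT)/\sqrt T$.
- We show that no policy satisfies the upper bounds of [1] under the constraint stated there (Corollary 2).
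- For independent Bernoulli arms with means in $[1/4,3/4]$ and gaps above $2\epsilon$, we determine the optimal coefficient of $\log T$ up to factors polynomial in $N$, $1/\epsilon$ and $1/(\Delta_{\min}-2\epsilon)$. It is the exponential of a weighted arboricity, and its critical exponent is exactly $\chi+1$ (Theorems 2 and 4). The matching policy is tuned to the instance, while remaining consistent on all instances with gaps above $2\epsilon$.

## 2. Preliminaries

### 2.1. Matroids and Their Base Polytopes

Let $\mathcal M$ be a loopless matroid on a set $E$ of $N$ arms, with rank function $\mathrm{rk}$, rank $K$ and at least two bases. Write $v(S)=\sum_{a\in S}v_a$. For a basis $A$ and $a\notin A$, let $\mathrm{circ}(a,A)$ be the unique circuit in $A+a$.

The base polytope $P$ is the convex hull of the indicator vectors of bases. Let $p$ be its point of least Euclidean norm, and put $H=\{a:p_a>1/2\}$. The matroid is **uniformly dense** if $p_a=K/N$ for all $a$. Examples include uniform matroids, the balanced partition matroids of [1], and the graphic matroids of complete graphs. Appendix A collects the matroid facts that we use.

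### 2.2. Bandit and Contamination Model

An instance is a distribution on $[0,1]^E$ with mean $\mu$, from which reward vectors $x(1),\dots,x(T)$ are drawn independently. In round $t$ the learner chooses a basis $A(t)$. It then observes only the values $y_a(t)$, $a\in A(t)$, which the adversary chooses subject to
$$\#\{s\le t:y_a(s)\ne x_a(s)\}\le\epsilon t\qquad\text{for all }a\in E,\ t\le T.\tag{1}$$
Here $0<\epsilon\le1$. The true total reward is not revealed.

An adversary is **causal** if it uses only private randomness and the actions and rewards up to the current round. Our lower bounds use causal adversaries. Our upper bounds use deterministic policies and allow the adversary to know all future rewards. Each theorem therefore holds for either class.

### 2.3. Performance Measures

Fix an optimal basis $A^\star$ and put $g(A)=\mu(A^\star)-\mu(A)$. The regret is $\mathcal R_T=\mathbb E\sum_tg(A(t))$. Let $n_a(t)$ count the pulls of $a$ in the first $t$ rounds.

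The minimax regret $\mathcal R_T^\star$ is the infimum over policies of the supremum of $\mathcal R_T$ over instances and adversaries. For real $s>0$, define
$$\delta(z,s)=\min\Big\{1,\ \frac1{\sqrt{zs}}+\epsilon+\frac{\epsilon}{z\log(e+\epsilon^2s/z)}\Big\},\qquad
\Phi(s)=\sum_{a\in E}\min\{p_a,1-p_a\}\,\delta(p_a,s).\tag{2}$$
Throughout, $L=2\log(2NT)$.

When $A^\star$ is unique, the **gap** of $a\notin A^\star$ is
$$\Delta_a=\min\{\mu_b-\mu_a:b\in\mathrm{circ}(a,A^\star)-a\}.$$
This is at least the gap used in [1], and equals it for $K=1$. Put $\Delta_{\min}=\min_a\Delta_a$, $\eta_a=\Delta_a-2\epsilon$ and $\eta=\Delta_{\min}-2\epsilon$. The instance is **separated** if $\eta>0$.

**Definition 1.** A policy, given for every horizon, is **$\epsilon$-consistent** if on each separated instance its worst-case regret over adversaries is $o(T^c)$ for all $c>0$. For a separated instance, $\mathcal C_\epsilon$ is the infimum, over $\epsilon$-consistent policies, of $\limsup_{T\to\infty}\sup_{\text{adversaries}}\mathcal R_T/\log T$.

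For a separated instance, define
$$\ell_a=\log\frac{\Delta_a}{\eta_a},\qquad \Gamma=\max_{\emptyset\ne S\subseteq E\setminus A^\star}\frac{\ell(S)}{\mathrm{rk}(S)}.\tag{3}$$
Call $a\notin A^\star$ **critical** if $\Delta_a=\Delta_{\min}$. Let $\chi$ be the least number of independent sets covering the critical arms. By Edmonds' theorem [16], $\chi$ is the maximum of $\lceil |S|/\mathrm{rk}(S)\rceil$ over nonempty sets $S$ of critical arms.

## 3. Logarithmic-Clock Matroid Maximization: LCMM

### 3.1. Exploration on a Logarithmic Clock

We clip all observations to $[0,1]$. Let $\mathcal G$ be the event that, for every arm $a$ and every interval of $n$ consecutive rounds, the average true reward is within $\sqrt{L/n}$ of $\mu_a$. Hoeffding's inequality gives
$$\mathbb P(\mathcal G^c)\le2NT^2e^{-2L}\le\frac1{NT}.$$
Thus $\mathcal G^c$ contributes at most $1$ to the regret.

Suppose that $a$ is played in $n$ consecutive rounds, ending by time $t$. On $\mathcal G$, constraint (1) shows that their observed average satisfies
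$$|\widehat\mu_a-\mu_a|\le\sqrt{L/n}+\epsilon t/n.\tag{4}$$

**Lemma 1.** Let $z\in P$ have positive coordinates, let $v\in\mathbb R^E$, and let $0<s<s'\le T$ satisfy $\Lambda:=\log(s'/s)\ge1$. There is a schedule of bases for the rounds in $(s,s']$ with $\sum_t(v(A(t))-v\cdot z)\ge0$. It yields estimates in $[0,1]$ that satisfy, on $\mathcal G$,
$$|\widehat\mu_a-\mu_a|\le8\min\Big\{1,\ \sqrt{\frac L{sz_a}}+\epsilon+\frac\epsilon{z_a\Lambda}\Big\}\qquad\text{for all }a.$$

*Proof of Lemma 1.* Take the arcs given by Lemma 6. In round $t$, play the basis whose arcs cover the point $u+\log(t/s)/\Lambda$ modulo $1$. For uniform $u$, its indicator vector has mean $z$. Hence some fixed $u$ gives the first inequality.

The times corresponding to the arc of $a$ form at most two intervals, of total logarithmic length $z_a\Lambda$. They contain an interval $(\sigma,\sigma(1+\theta))$ with $\sigma\ge s$ and $\theta=\min\{1,z_a\Lambda/2\}$.

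If $\sigma\theta\ge2$, this interval contains at least $\sigma\theta/2$ rounds and ends by $2\sigma$. By (4), the error is at most $\sqrt{2L/(s\theta)}+4\epsilon/\theta$. If $\sigma\theta<2$, this expression exceeds $1$, and the estimate $0$ suffices. Finally, use $\theta\ge z_a/2$ and $1/\theta\le1+2/(z_a\Lambda)$. □

### 3.2. The Algorithm

Early phases offer more logarithmic time but fewer samples. We assign each arm the phase that balances these effects, and freeze its estimate after that phase.

Let $q_{k+1}=q_k^{1.1}$, where $q_1$ is a universal constant so large that
$$\xi:=\sum_{k\ge1}q_k^{-0.1}\le\frac1{2560}.$$
Let $J$ be the first index with $q_J\ge T$. Phase $k$ consists of the rounds in $(T/q_{k+1},T/q_k]$. Phases run in the order $J,J-1,\dots,1$, and some may be empty. In phase $k$, the error in Lemma 1 is at most $80w_k(z_a)$, where
$$w_k(z)=\min\Big\{1,\ \sqrt{\frac{Lq_{k+1}}{zT}}+\epsilon+\frac\epsilon{z\log q_k}\Big\}.\tag{5}$$

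Put $\bar p_a=\min\{p_a,1/2\}$, and let $k(a)$ be the least $k\ge1$ minimizing $w_k(\bar p_a)$. Since $w_k=1$ for $k\ge J$, we have $k(a)\le J$. Define
$$E_k=\{a:k(a)=k\},\qquad \lambda_a=w_{k(a)}(\bar p_a),\qquad \varphi_a(z)=\lambda_a(\bar p_a/z-1)_+ .$$

**Algorithm 1: LCMM**

1. Set $\widehat\mu=0$.
2. For $k=J,\dots,1$, with $\beta_k=q_k^{0.8}$:
   - For each $S\in\{E_k,E\}$, let $z^S$ maximize $\widehat\mu\cdot z-\beta_k\sum_{a\in S}\int_{z_a}^1\varphi_a(u)\,du$ over $P$.
   - Play phase $k$ according to Lemma 1, with $z=(z^{E_k}+z^E)/2$ and $v=\widehat\mu$.
   - Replace $\widehat\mu_a$ by its new estimate for every $a$ with $k(a)\le k$.
3. In the remaining rounds, play a basis maximizing $\widehat\mu$.

The objective in step 2 is concave and tends to $-\infty$ as any coordinate in $S$ tends to zero. Hence $z^S$ is positive on $S$. We do not optimize constants or running time.

### 3.3. Regret Guarantees

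**Theorem 1 (Instance-Independent Upper Bound).** There is a universal constant $C$ such that LCMM satisfies $\mathcal R_T\le CT\,\Phi(T/L)$ for every instance and every adversary obeying (1).

*Proof of Theorem 1.* Work on $\mathcal G$. Put $\psi_a=\min\{p_a,1-p_a\}\lambda_a$ and $\Psi=\psi(E)$.

The quantity $\lambda_a$ is a nonincreasing function of $p_a$, is constant on $H$, and is at least $T^{-1/2}$. By Lemma 5, every basis $B$ satisfies $\lambda(B\setminus H)\le\psi(E\setminus H)$ and $\lambda(H\setminus B)\le\psi(H)$. Consequently
$$\lambda(B\triangle A^\star)\le\lambda(B\triangle H)+\lambda(A^\star\triangle H)\le2\Psi.\tag{6}$$
Taking $B\ne A^\star$ also shows that $T\Psi\ge1$.

**The exploration vectors.** Let $\widehat g(z)=\max_A\widehat\mu(A)-\widehat\mu\cdot z$, using the estimates at the start of phase $k$. Each $S\in\{E_k,E\}$ either contains $H$ or is disjoint from it. Moreover, $z_a\varphi_a(z_a)$ is at most $\psi_a$ for $a\notin H$, and at most $\lambda_a(1-z_a)$ for $a\in H$. By (A.2),
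$$\sum_{a\in S}z_a\varphi_a(z_a)\le\psi(S)\qquad\text{for all }z\in P.$$
First-order optimality of $z^S$ in the direction of a basis $B$ now gives
$$\widehat g(z^S)+\beta_k\sum_{a\in B\cap S}\varphi_a(z_a^S)\le\widehat g(B)+\beta_k\psi(S).\tag{7}$$
In particular, $\widehat g(z^S)\le\beta_k\Psi$.

**The estimation error.** Let $D_k(B)=\sum_{a\in B\triangle A^\star}|\widehat\mu_a-\mu_a|$ after phase $k$, with $k=J+1$ denoting the initial state. We prove by downward induction that, for every basis $B$,
$$D_k(B)\le g(B)/2+M_k,\qquad M_k:=2560\sqrt{q_{k+1}}\,\Psi.\tag{8}$$
Initially, (6) gives $D_{J+1}(B)\le|B\triangle A^\star|\le2\sqrt T\,\Psi\le M_{J+1}$.

Whenever (8) holds, we have $|\widehat\mu(A^\star)-\widehat\mu(B)-g(B)|\le g(B)/2+M_k$. Applying this to a maximizer of $\widehat\mu$ gives $\widehat g(A^\star)\le M_k$. Thus the estimates after phase $k$ satisfy
$$\widehat g(B)\le2g(B)+2M_k,\qquad g(B)\le2\widehat g(B)+2M_k.\tag{9}$$

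Assume (8) for all indices above $k$, and consider a phase $j\ge k$. Note that $M_{j+1}=2560q_j^{0.605}\Psi$. Applying (7) and (9) to both $B$ and $A^\star$ yields, for $S\in\{E_j,E\}$,
$$\sum_{a\in(B\triangle A^\star)\cap S}\varphi_a(z_a^S)\le2q_j^{-0.8}g(B)+4\cdot2560\,q_j^{-0.1}\Psi+2\psi(S).\tag{10}$$

By (5), $w_j(z)\le\max\{1,\bar p_a/z\}\,w_j(\bar p_a)$, and the vector played is at least $z^S/2$. There are two kinds of arms after phase $k$.

- An arm in $E_j$ with $j\ge k$ has error at most $160(\lambda_a+\varphi_a(z_a^{E_j}))$, using the vector from phase $j$. Sum (10) over $j\ge k$ and use (6) and $2560\xi\le1$. These arms contribute at most $160(2\xi g(B)+8\Psi)$ to $D_k(B)$.
- An arm with $k(a)<k$ satisfies $w_k(\bar p_a)\le\sqrt{q_{k+1}}\lambda_a$. Its error is therefore at most $160\sqrt{q_{k+1}}(\lambda_a+\varphi_a(z_a^E))$. Since $\sqrt{q_{k+1}}\,q_k^{-0.8}\le\xi$, these arms contribute at most $160(2\xi g(B)+8\sqrt{q_{k+1}}\Psi)$.

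The total is at most $640\xi g(B)+M_k$, which proves (8).

**The regret.** By Lemma 1 and (9), phase $k$ costs at most
$$\frac T{q_k}(2\beta_k\Psi+2M_{k+1})=O(q_k^{-0.2}T\Psi).$$
The final basis costs at most $2M_1$ per round. Summing, and including $\mathcal G^c$, gives $\mathcal R_T=O(T\Psi)$.

It remains to bound $\Psi$. With $v=\epsilon^2T/(zL)$, we have
$$w_k(z)=\min\Big\{1,\ \epsilon+\frac\epsilon z\Big(\sqrt{\frac{q_{k+1}}v}+\frac1{\log q_k}\Big)\Big\}.$$
If $v<q_2^2$, choose $k=1$, so that the inner bracket is $O(v^{-1/2})$. Otherwise choose the largest $k$ with $q_{k+1}\le\sqrt v$. Then $q_k^{1.21}>\sqrt v$, and the bracket is at most $v^{-1/4}+2.42/\log v=O(1/\log(e+v))$.

Hence $\lambda_a=O(\delta(\bar p_a,T/L))$. Since $z\,\delta(z,s)$ is nondecreasing in $z$, we also have $\delta(\bar p_a,s)\le2\delta(p_a,s)$. Therefore $\Psi=O(\Phi(T/L))$. □

The same clock can be used to certify a given optimal basis.

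**Theorem 2 (Instance-Dependent Upper Bound).** Every separated instance satisfies
$$\mathcal C_\epsilon\le240\,KN^2\eta^{-2}e^{\Gamma}.$$
For a fixed matroid and instance, $\mathcal C_\epsilon=O(\eta^{-(\chi+1)})$ as $\epsilon\uparrow\Delta_{\min}/2$.

*Proof of Theorem 2.* Let $B$ be the optimal basis of the given instance, and let $\Delta_a,\eta_a,\ell_a$ refer to that instance. Put
$$\omega_a=\ell_a+1/N,\qquad \sigma_0=\frac{16N^2L}{\Delta_{\min}\eta}.$$
Suppose each $a\notin B$ is assigned a window $[\sigma_a,\sigma_ae^{\omega_a})$, where $\sigma_a/\sigma_0\ge1$ does not depend on $T$. Suppose also that the arms whose windows contain any common time form an independent set. We construct such windows at the end of the proof.

**The policy.** Until the last window closes, play a basis containing all arms whose windows are open. Then play $B$ until time $L^2$. Estimate each $a\notin B$ from its window, and each $b\in B$ from the second stage. Let $\mathrm{rad}_a$ be the corresponding right side of (4). Commit to $B$ if
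$$\widehat\mu_a+\mathrm{rad}_a\le\widehat\mu_b-\mathrm{rad}_b+2\epsilon\qquad\text{for all }a\notin B,\ b\in\mathrm{circ}(a,B)-a.\tag{11}$$
Otherwise, for $i=1,\dots,N$, play a basis containing the $i$th arm throughout $(L^{i+1},L^{i+2}]$ and re-estimate that arm. Then commit to an empirically best basis.

**Consistency.** Consider any separated instance, with means $\mu'$, and work on $\mathcal G$. If $B$ is not optimal, Lemma 4 gives a pair in (11) with $\mu'_a-\mu'_b>2\epsilon$, so the test fails. The subsequent estimates have errors at most $\epsilon+o(1)$. For large $T$ they preserve the sign of every gap, and so identify the optimal basis. The regret is $O(L^{N+2})$ in all cases.

**Regret on the given instance.** Write $t=\sigma_ae^{\omega_a}=\sigma_ae^{1/N}\Delta_a/\eta_a$. Since $\sigma_a\ge\sigma_0$ and $16>4e$,
$$\frac{\Delta_a}2(t-\sigma_a)-\epsilon t=\frac{\sigma_a\Delta_a}2(e^{1/N}-1)\ge\frac{\sigma_a\Delta_a}{2N}>\sqrt{\frac{eL\sigma_a\Delta_a}{\eta_a}}\ge\sqrt{L(t-\sigma_a)}.$$
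The window contains $t-\sigma_a+O(1)$ rounds, so $\mathrm{rad}_a$ converges to a limit below $\Delta_a/2$. Also $\mathrm{rad}_b\to\epsilon$ for $b\in B$. Thus (11) holds on $\mathcal G$ for large $T$. The regret is at most $1+Kt_{\rm end}$, where $t_{\rm end}$ is the closing time of the last window.

**The windows.** By (3), $\omega(S)\le(\Gamma+1)\,\mathrm{rk}(S)$ for $S\subseteq E\setminus B$. Lemma 6 gives arcs of lengths $\omega_a$ on a circle of circumference $\Gamma+1$, starting at points $u_a\in[0,\Gamma+1)$. Set $\sigma_a=\sigma_0e^{u_a}$. Windows that share a time correspond to arcs that share a point, so the independence condition holds. Moreover,
$$t_{\rm end}\le\sigma_0e^{\Gamma+2}\Delta_{\min}/\eta=16e^2N^2L\eta^{-2}e^\Gamma.$$
The first bound follows from $L/\log T\to2$.

For the second bound, start at $\sigma_0=O(L/\eta)$ and place the windows of the non-critical arms one after another. Each multiplies the time by $O(1)$ as $\eta\downarrow0$. Then partition the critical arms into $\chi$ independent sets, and give each set one common window. Each of these multiplies the time by $O(1/\eta)$. Hence $t_{\rm end}=O(L\eta^{-(\chi+1)})$. □

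## 4. Lower Bounds

All instances in this section have independent Bernoulli arms. We begin with an attack on a single arm.

Let $\alpha=1/100$. Suppose arm $a$ has mean $1/2\pm d$ with $0<d\le1/4$, and put $m=\lfloor\alpha^2/(2d^2)\rfloor$. The **masking attack** leaves the first $m$ pulls unchanged. On each later pull that yields the more likely outcome, it proposes a flip with probability $d/(1/2+d)$. It carries out the flip unless this would violate (1). Thus a flip is proposed with probability $d$, and the proposed output is a fair coin.

Define
$$Z_a=\frac{n_a(T)}T,\qquad X_a=\Big\{\exists t\le T:\ n_a(t)>m+\frac{\alpha\epsilon t}d\Big\},\qquad W_a=\sum_{t:\,a\in A(t)}\frac{d^2}{1+\epsilon dt}.$$
Comparison with an integral gives
$$\sum_{t=1}^T\frac{d^2}{1+\epsilon dt}\le h(d):=\frac d\epsilon\log(1+\epsilon dT).\tag{12}$$

**Lemma 2 (Masking).** Consider two experiments. In experiment 0, arm $a$ has mean $1/2$ and is untouched. In experiment 1, it has mean $1/2\pm d$ and is masked. Every other arm is either fair and untouched or masked, identically in both experiments. Then every policy satisfies
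$$|\mathbb E_1Z_a-\mathbb E_0Z_a|\le2\alpha+\mathbb P_0(X_a).$$
Moreover, $X_a$ implies $W_a\ge\alpha^2/4$.

*Proof of Lemma 2.* Index each arm's randomness by its pull count. Let the two experiments share the learner's randomness and that of the other arms.

By Pinsker's inequality, the first $m$ outputs of $a$ can be coupled to agree except with probability $\sqrt{2md^2}\le\alpha$. Couple all later proposed outputs to agree.

Let $F_n$ count the flips proposed in the first $n$ later pulls. The averages $F_n/n$ form a nonnegative reverse martingale with mean $d$. By Doob's inequality, except with probability $\alpha$, we have $F_n\le dn/\alpha$ for all $n$.

Suppose neither exception occurs and $X_a$ fails in experiment 0. By induction on $t$, the runs coincide and at most $(d/\alpha)(n_a(t)-m)_+\le\epsilon t$ flips are proposed by round $t$. This proves the first claim.

At a time $t$ witnessing $X_a$, we have both $n_a(t)>\alpha^2/(2d^2)$ and $n_a(t)>\alpha\epsilon t/d$. Hence $n_a(t)\ge\alpha^2(1+\epsilon dt)/(4d^2)$. Each pull up to $t$ contributes at least $d^2/(1+\epsilon dt)$ to $W_a$, which proves the second claim. □

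**Theorem 3 (Instance-Independent Lower Bound).** There is a universal $c>0$ such that, for every policy, some Bernoulli instance and causal adversary obeying (1) give $\mathcal R_T\ge cT\,\Phi(T)$.

*Proof of Theorem 3.* We bound the average regret under four priors.

**Arms outside $H$.** Let $f:(0,1/2]\to(0,1/4]$ be nonincreasing. Put $d_a=f(p_a)$ for $a\notin H$, put $d_a=0$ for $a\in H$, and let $V=\sum_ap_ad_a$. Form a random set $G$ by including each $a$ independently with probability $p_a$. Arms in $G\setminus H$ have means $1/2+d_a$ and are masked. All other arms are fair and untouched.

By Lemma 7, the expected optimal value is at least $K/2+(1-1/e)V$. The learner's expected value per round is
$$K/2+\sum_{a\notin H}p_ad_a\,\mathbb E[Z_a\mid a\in G].$$
For $a\notin H$, apply Lemma 2 conditionally on $G\setminus\{a\}$. Since $p_a\le1/2$,
$$\mathbb E[Z_a\mid a\in G]\le\mathbb EZ_a+2\alpha+\mathbb P(X_a\mid a\notin G)\le\mathbb EZ_a+2\alpha+2\mathbb P(X_a).$$
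The vector $Z$ lies in $P$, so (A.1) gives $\sum_ap_ad_aZ_a\le\frac12\sum_ad_aZ_a\le V/2$. As $1-1/e-1/2-2\alpha>1/10$, the average regret per round is at least
$$\frac V{10}-2\sum_{a\notin H}p_ad_a\mathbb P(X_a).\tag{13}$$

With $\kappa=\alpha^2/160$, consider the three nonincreasing functions
$$f_1(z)=\alpha\epsilon,\qquad f_2(z)=\kappa\min\Big\{1,\frac1{\sqrt{zT}}\Big\},\qquad f_3(z)=\kappa\min\Big\{1,\frac\epsilon{z\log(e+\epsilon^2T/z)}\Big\}.$$
For $f_1$, the events $X_a$ are impossible. For $f_2$ and $f_3$, we have $p_ah(d_a)\le\kappa$. This follows from $h(d)\le d^2T$ for $f_2$, and from $\epsilon d_aT\le\epsilon^2T/p_a$ for $f_3$.

For each $t$, the function
$$u_t(d)=\frac{d^3}{(1+\epsilon dt)h(d)}=\epsilon\cdot\frac d{1+\epsilon dt}\cdot\frac d{\log(1+\epsilon dT)},\qquad u_t(0)=0,$$
is nondecreasing. Applying (A.1) in each round, and then (12), gives
$$\sum_{a\notin H}p_ad_aW_a\le\kappa\sum_t\sum_{a\in A(t)}u_t(d_a)\le\kappa\sum_t\sum_ap_au_t(d_a)\le\kappa V.$$
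By Lemma 2, the term subtracted in (13) is at most $8\kappa V/\alpha^2=V/20$. Each of the three priors therefore forces regret at least $TV/20$. Since $\delta(z,T)=O(f_1(z)+f_2(z)+f_3(z))$, one of them forces regret
$$\Omega\Big(T\sum_{a\notin H}p_a\delta(p_a,T)\Big).$$

**Arms in $H$.** Put $d=\alpha\max\{\epsilon,1/\sqrt{2T}\}$ and $D=\sum_{a\in H}(1-p_a)$. Include each $a\in H$ in $G$ independently with probability $1-p_a$. Arms in $G$ have mean $1/2-d$ and are masked, and all others are fair and untouched. For this value of $d$, the events $X_a$ are impossible.

The vector $\mathbf 1-p$ lies in the base polytope of the dual matroid. By Lemma 7, an optimal basis omits at least $(1-1/e)D$ arms of $G$ in expectation. By Lemma 2 and (A.2), the expected number that the learner omits per round is at most
$$\sum_{a\in H}(1-p_a)\big(\mathbb E[1-Z_a]+2\alpha\big)\le(1/2+2\alpha)D.$$
The average regret is thus at least $TdD/10$. Since $\delta(p_a,T)=O(d)$ on $H$, this accounts for the remaining terms of $\Phi(T)$. □

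**Corollary 1 (Minimax Regret).** With universal constants,
$$cT\,\Phi(T)\le\mathcal R_T^\star\le CT\,\Phi(T/L)=O\big(\sqrt L\,T\,\Phi(T)\big).$$
If $\epsilon\ge L/\sqrt T$, then $\mathcal R_T^\star=\Theta(T\,\Phi(T))$.

*Proof of Corollary 1.* Write $\delta(z,T)=\min\{1,\epsilon+(\epsilon/z)b(v)\}$, where $v=\epsilon^2T/z$ and $b(v)=v^{-1/2}+1/\log(e+v)$. The inequality $\log(e+v)\le(1+\log L)\log(e+v/L)$ gives $b(v/L)=O(\sqrt L\,b(v))$. If $\epsilon\ge L/\sqrt T$, then $v\ge L^2$, and $b(v/L)\le b(\sqrt v)=O(b(v))$. Now apply Theorems 1 and 3. □

**Remark 1.** Substituting $p_a=K/N\le1/2$ gives the rate in the abstract. Its last term dominates $K\epsilon T$ until the horizon is exponential in $N/K$.

**Corollary 2.** Let $K=1$, $\epsilon=1/\log T$ and $N=\lceil\log^3T\rceil$. For all large $T$, every policy has regret at least $T/5$ on some instance with one arm of mean $3/4$ and all others of mean $1/2$. The adversary is causal and alters only the best arm.

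*Proof of Corollary 2.* Let experiment 0 have only fair arms, and take $d=1/4$. By (12) and Lemma 2,
$$\sum_a\big(\mathbb E_0Z_a+\mathbb P_0(X_a)\big)\le1+4\alpha^{-2}h(1/4)=O(\log^2T).$$
Some summand is therefore $o(1)$. Raise that arm to mean $3/4$ and mask it. Lemma 2 gives regret at least $(1-2\alpha-o(1))T/4$. □

**Remark 2.** These parameters meet the hypotheses of [1, Theorems 2–5], each of which would give regret $o(T)$. Their proofs assume that at most an $\epsilon$ fraction of an arm's *observed* samples is corrupted, which (1) does not ensure. Corollary 2 does not contradict versions of those theorems under the per-pull constraint of [4].

We now fix an instance and let $T$ grow. The next lemma shows that a consistent policy must, at some time, have devoted a fixed fraction of its entire history to each suboptimal arm.

**Lemma 3 (Forced Exposure).** Fix a separated instance with means in $[1/4,3/4]$, an $\epsilon$-consistent policy, and $\gamma\in(0,1)$. For $a\notin A^\star$, put
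$$r_a=(1-\gamma)\frac{2\epsilon}{\Delta_a},\qquad s_a=\frac{\log T}{8\eta_a^2},\qquad \tau_a=\min\{t>s_a:n_a(t)\ge r_at\}.$$
There are causal adversaries obeying (1) under which, with probability $1-o(1)$, $\tau_a\le T$ for all $a\notin A^\star$.

*Proof of Lemma 3.* An adversary *displays* mean $\nu$ on an arm of mean $\mu$ by randomly flipping outcomes in one direction. Each pull is then altered with probability $|\mu-\nu|$.

Let $\kappa>0$ be sufficiently small, depending only on the instance, $\epsilon$ and $\gamma$. Order $A^\star=\{b_1,\dots,b_K\}$ by nondecreasing mean, and put $\nu_{b_i}=\mu_{b_i}-\epsilon+3i\kappa$. Let $t_0=\lceil\sqrt{\log T}\rceil$.

**The adversary.** It alters nothing up to round $t_0$. Afterwards it displays $\nu_b$ on each $b\in A^\star$. On each $c\notin A^\star$ it displays
$$\begin{cases}\mu_c+\epsilon-\kappa,&t_0<t\le s_c,\\ \mu_c+\Delta_c/2,&s_c<t<\tau_c,\\ \mu_c,&t\ge\tau_c.\end{cases}$$
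Call the resulting law $\mathbb P$. We enforce the budget below.

**An alternative instance.** Fix $a\notin A^\star$, and let $b$ be the element of $\mathrm{circ}(a,A^\star)-a$ with the smallest index. Then $\mu_b=\mu_a+\Delta_a$. Set
$$\mu'_a=\nu_b+\epsilon+2\kappa,\qquad \mu'_b=\nu_b-\epsilon+\kappa,\qquad \mu'_{b'}=\nu_{b'}+\epsilon-\kappa\quad(b'\in A^\star-b),$$
and leave the other means unchanged. Only the mean of $b$ decreases, and $\mu'_a\ge\mu_b$.

We check that $\mu'$ is separated, with optimal basis $A'=A^\star-b+a$. First, $\mathrm{circ}(b,A')=\mathrm{circ}(a,A^\star)$, and every other element of this circuit has new mean at least $\mu'_b+2\epsilon+\kappa$.

Next take $c\notin A^\star+a$. If $b\notin\mathrm{circ}(c,A^\star)$, the circuit of $c$ is unchanged and its gap does not decrease. Otherwise $\mu_b\ge\mu_c+\Delta_c$, and circuit elimination gives
$$\mathrm{circ}(c,A')\subseteq\big(\mathrm{circ}(c,A^\star)\cup\mathrm{circ}(a,A^\star)\big)-b.$$
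Every element on the right other than $c$ has new mean at least $\mu_c+\Delta_c$. The claim follows from Lemma 4.

**An intermediate experiment.** Under $\mathbb Q$, rewards have means $\mu$ up to round $t_0$ and $\mu'$ afterwards, with one exception: arm $a$ has mean $\mu_a+2\epsilon-2\kappa$ during $(t_0,s_a]$. A second adversary displays the same means as the first, except that it leaves $a$ untouched from $\tau_a$ on. Before the budget is enforced, the event $F=\{\tau_a>T\}$ has the same probability under $\mathbb P$ and $\mathbb Q$.

In both experiments, the flip probability is at most $\epsilon-\kappa$ on $A^\star$, and also on each $c\notin A^\star$ up to time $s_c$. On such an arm $c$ it never exceeds $\Delta_c/2+(3K+2)\kappa$, and it vanishes from $\tau_c$ on. For $s_c<t<\tau_c$ we have $n_c(t)<r_ct$. For small $\kappa$,
$$\big(\Delta_c/2+(3K+2)\kappa\big)r_c\le\epsilon-\kappa.$$
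Hence, for every arm and every $t$, the conditional flip probabilities up to round $t$ sum to at most $(\epsilon-\kappa)t$.

By the Azuma–Hoeffding inequality, (1) is violated with probability at most $N\sum_{t>t_0}e^{-2\kappa^2t}=o(1)$. Now let both adversaries skip any flip that would violate (1). They become admissible, and $\mathbb Q(F)=\mathbb P(F)+o(1)$.

**Change of measure.** Let $\mathbb P'$ be the law with true means $\mu'$ and with the second adversary's flip rules unchanged. It differs from $\mathbb Q$ only in the law of the true rewards.

The first $t_0$ rounds contribute $O(t_0)$ to $\log(d\mathbb Q/d\mathbb P')$. The rewards of $a$ during $(t_0,s_a]$ contribute bounded independent terms. For small $\kappa$, each has $\mathbb Q$-mean
$$\mathrm{kl}(\mu_a+2\epsilon-2\kappa,\ \mu'_a)\le6\eta_a^2,$$
because $\mathrm{kl}(u,v)\le(u-v)^2/(v(1-v))$ and $\mu_b\in[1/4,3/4]$. Since $6\eta_a^2s_a=\frac34\log T$, the law of large numbers gives $d\mathbb Q/d\mathbb P'\le T^{4/5}$ with $\mathbb Q$-probability $1-o(1)$. Therefore
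$$\mathbb P'(F)\ge T^{-4/5}\big(\mathbb P(F)-o(1)\big).$$

On $F$, arm $a$ is omitted in at least $(1-r_a)T$ rounds. Each such round costs more than $2\epsilon$ under $\mu'$. The regret under $\mathbb P'$ is thus at least $2\epsilon(1-r_a)T^{1/5}(\mathbb P(F)-o(1))$, and consistency forces $\mathbb P(F)\to0$. The first adversary does not depend on $a$, so a union bound completes the proof. □

**Theorem 4 (Instance-Dependent Lower Bound).** Every separated instance with independent Bernoulli arms and means in $[1/4,3/4]$ satisfies
$$\mathcal C_\epsilon\ge\epsilon\,e^{\Gamma-1}.$$
For a fixed matroid and instance of this kind,
$$\mathcal C_\epsilon=\Theta\big((\Delta_{\min}-2\epsilon)^{-(\chi+1)}\big)\qquad\text{as }\epsilon\uparrow\Delta_{\min}/2.$$

*Proof of Theorem 4.* Work on the event in Lemma 3. By Lemma 4, every $a\notin A^\star$ satisfies
$$\sum_tg(A(t))\ge\Delta_an_a(\tau_a)\ge2\epsilon(1-\gamma)\tau_a.\tag{14}$$
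It suffices to bound the largest $\tau_a$ from below.

**The exponential bound.** Let $S$ attain the maximum in (3). Put $\tau=\max_{a\in S}\tau_a$ and $\sigma=\frac12\log T$. Since $\eta_a\le\Delta_a\le1/2$,
$$(1-r_a)\tau_a\ge\frac{\log T}{8\Delta_a\eta_a}\ge\sigma.$$

Identify round $t$ with the interval $(t-1,t]$, and give time $s$ the nonincreasing density $1/\max\{s,\sigma\}$. Arm $a$ occupies a subset of $(0,\tau_a]$ of length at least $r_a\tau_a$. The mass of this subset is at least
$$\int_{(1-r_a)\tau_a}^{\tau_a}\frac{ds}s=\log\frac1{1-r_a}.$$
At most $\mathrm{rk}(S)$ arms of $S$ are played at once, so
$$\sum_{a\in S}\log\frac1{1-r_a}\le\mathrm{rk}(S)\Big(1+\log\frac\tau\sigma\Big).$$
Insert the resulting bound on $\tau$ into (14). Letting $T\to\infty$ and then $\gamma\downarrow0$ gives $\mathcal C_\epsilon\ge\epsilon e^{\Gamma-1}$.

**The critical exponent.** Take $\gamma=\eta/\Delta_{\min}$, with $\eta$ so small that $2N\gamma<1$. A critical arm has $r_a=(1-\gamma)^2$, so it is omitted in at most $2\gamma\tau_a$ of the first $\tau_a$ rounds.

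Partition the critical arms greedily. Let $\tau$ be the least $\tau_a$ among those remaining, and group together all remaining critical arms with $\tau_a<\tau/(2N\gamma)$. Each member is omitted in fewer than $\tau/N$ of the first $\tau$ rounds. Some round therefore plays the whole group, so the group is independent.

There are consequently at least $\chi$ groups. Their least times increase by factors of at least $1/(2N\gamma)$, and hence
$$\max_a\tau_a\ge\frac{\log T}{8\eta^2}\Big(\frac{\Delta_{\min}}{2N\eta}\Big)^{\chi-1}.$$
With (14), this gives $\mathcal C_\epsilon=\Omega(\eta^{-(\chi+1)})$. Theorem 2 gives the matching upper bound. □

**Remark 3.** Every integer at least $2$ occurs as a critical exponent. For $K=1$ with $N-1$ equally bad arms, the exponent is $N$. For spanning trees of the complete graph on $n\ge3$ vertices, give the edges of a star one mean and all other edges one smaller mean. The exponent is then $\lceil(n-1)/2\rceil+1$.

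## 5. Conclusion

When the contamination budget grows with elapsed time, the base polytope acts as a constraint on the allocation of logarithmic time. For bounded rewards, this determines the minimax regret of every loopless matroid up to universal constants once $\epsilon\ge L/\sqrt T$. For the Bernoulli instances of Theorem 4, it also identifies the critical exponent as a covering number plus one.

Three questions remain. Our minimax bounds can differ by $O(\sqrt L)$ for smaller $\epsilon$. Our upper bounds do not cover unbounded sub-Gaussian rewards, although the lower bounds apply to any reward class containing Bernoulli distributions. Finally, we do not know whether one policy can attain the critical exponent on all instances simultaneously.

## Appendix A. Facts about Matroids

**Lemma 4 (Exchange).** A basis for which every single exchange strictly lowers the weight is the unique optimum. If $A^\star$ is the unique optimum, $B$ is a basis and $b\in B\setminus A^\star$, then $g(B)\ge\Delta_b$. Moreover, some $a\notin B$ satisfies $b\in\mathrm{circ}(a,B)$ and $\mu_a-\mu_b\ge\Delta_b$.

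*Proof of Lemma 4.* The first statement is the standard local optimality criterion [17]. By symmetric exchange [17], there is $a\in A^\star\setminus B$ such that both $B-b+a$ and $A^\star-a+b$ are bases. Then $g(B)\ge\mu_a-\mu_b\ge\Delta_b$. □

**Lemma 5 (Minimum-Norm Base).** All coordinates of $p$ are positive. For every $z\in P$ and every nonincreasing $f\ge0$,
$$\sum_az_af(p_a)\le\sum_ap_af(p_a),\tag{A.1}$$
$$\sum_{a\in H}(1-z_a)\le\sum_{a\in H}(1-p_a).\tag{A.2}$$

*Proof of Lemma 5.* Fujishige [15] shows that every sublevel set $S=\{a:p_a\le\theta\}$ satisfies $p(S)=\mathrm{rk}(S)$. Taking $\theta=0$ gives positivity, since there are no loops. Also $z(S)\le p(S)$ for each such set. A nonnegative combination of these inequalities gives (A.1). Taking $\theta=1/2$ and using $z(E)=p(E)$ gives (A.2). □

**Lemma 6 (Cyclic Scheduling [12, Theorem 1.5]).** Let $z\ge0$ satisfy $z(S)\le\mathrm{rk}(S)$ for all $S$. There are left-closed, right-open arcs of lengths $z_a$ on $\mathbb R/\mathbb Z$ such that the arms covering each point form an independent set. If $z\in P$, these sets are bases.

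*Proof of Lemma 6.* The cited theorem gives the first statement for rational $z$. For real $z$, approximate from below by rational vectors, and pass to a subsequence along which the starting points converge. Independence passes to the limit at every point that is not an endpoint of a limiting arc. It holds at the endpoints by right-continuity.

If $z\in P$, the covering sets have average size $K$. They are piecewise constant and right-continuous, so all of them have size $K$. □

**Lemma 7 (Correlation Gap [18]).** Let $z$ lie in the base polytope of any matroid, and let $d\ge0$ be a weight vector. If $G$ contains each $a$ independently with probability $z_a$, then
$$\mathbb E\max_{A\text{ basis}}d(A\cap G)\ge(1-1/e)\sum_az_ad_a.$$
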